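# Concentration of the Missing Mass by Deleting One Word

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the McAllester–Ortiz concentration inequality for the missing mass. Earlier proofs pass to an independent sum and then apply a delicate inequality of Kearns and Saul. We use neither step. A sample that misses a given word is a sample from a smaller vocabulary, and the theorem follows by induction on the number of words. A few more lines raise the exponent for upward deviations from $m\varepsilon^2$ to $em\varepsilon^2/2$, which no argument through the independent sum can do. We also give a self-contained proof, with better constants, of the companion inequality for histogram rule error.

## 1. Introduction

The missing mass of a sample is the probability that one more draw produces something new. It is the quantity targeted by the Good-Turing estimator (Good, 1953). McAllester and Schapire (2000) showed that it concentrates at a rate that does not depend on the distribution. The standard form of this result is Theorem 16 of McAllester and Ortiz (2003): for $m$ draws, the missing mass exceeds its mean by $\varepsilon$ with probability at most $e^{-m\varepsilon^2}$. Their Theorem 10 gives $e^{-em\varepsilon^2/2}$ for downward deviations.

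The closest earlier work is the simplified proof of Berend and Kontorovich (2013), who also improve the downward constant to about $1.92$. Like the original, their proof rests on negative association and on the inequality of Kearns and Saul (1998). Skorski (2020b) avoids the latter by moment estimates of Bernstein type, obtaining a distribution-free exponent $\Omega(m\varepsilon^2)$ with an unspecified constant (see also Skorski, 2023). Ben-Hamou et al. (2017) and Chandra and Thangaraj (2019) refine the tail bounds in other ways.

We start from the size-bias formula for the derivative of an exponential moment. Ghosh and Goldstein (2011) used this formula to prove concentration, and Bartroff et al. (2018) applied it to occupancy problems. Those arguments compare the size-biased variable with the original through a bounded coupling. For upward deviations we instead use the fact that the size-biased missing mass is a mixture of shifted and *shrunken* missing masses on fewer words. To our knowledge the resulting induction is new, as is the upward constant $e/2$ for all $\varepsilon$.

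Section 2 fixes notation, and Section 3 explains where the difficulty in the earlier proofs comes from. Section 4 proves the two McAllester–Ortiz missing mass inequalities and is the main contribution. The next two sections are supplements. Section 5 improves the upward constant, and Section 6 treats histogram rules.

## 2. The Exponential Moment Method

For a bounded random variable $X$ we use the notation of McAllester and Ortiz (2003).

$$Z(X,\beta)=\mathrm E\left[e^{\beta X}\right],\qquad S(X,x)=\sup_\beta\ \bigl(x\beta-\ln Z(X,\beta)\bigr)$$

By Markov's inequality, $e^{-S(X,x)}$ bounds $P(X\ge x)$ when $x\ge \mathrm E[X]$ and bounds $P(X\le x)$ when $x\le \mathrm E[X]$ (Chernoff, 1952). The original theorems are lower bounds on $S$, which is stronger than the corresponding tail bounds. We prove them in that form.

**Lemma 1** *Let $c>0$ and $\varepsilon\ge0$. If $\ln Z(X,\beta)\le \beta\,\mathrm E[X]+\beta^2/(4c)$ for all $\beta\ge0$, then $S(X,\mathrm E[X]+\varepsilon)\ge c\varepsilon^2$. If it holds for all $\beta\le0$, then $S(X,\mathrm E[X]-\varepsilon)\ge c\varepsilon^2$.*

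**Proof** Take $\beta=\pm2c\varepsilon$ in the definition of $S$. ■

We will use the inequality $xe^{-x}\le 1/e$ and the following termwise comparison of series, valid for $0\le p<1$.

$$\ln\frac1{1-p}\;=\;\sum_{k\ge1}\frac{p^k}{k}\;\ge\;\sum_{k\ge1}\frac{p^k}{2^{k-1}}\;=\;\frac{2p}{2-p}\;\ge\;p \tag{1}$$

## 3. The Missing Mass: The Cost of Independence

Let $V$ be a countable vocabulary in which word $w$ has probability $P_w>0$, and make $m\ge1$ independent draws. Let $X_w$ be the indicator that $w$ is never drawn. Its mean is $Q_w=(1-P_w)^m$. The missing mass and its mean are as follows.

$$X=\sum_w P_wX_w,\qquad \mu=\mathrm E[X]=\sum_wP_wQ_w$$

The earlier proofs of the bound $m\varepsilon^2$ have two steps. The first replaces the $X_w$ by independent copies. This is justified by negative association (Dubhashi and Ranjan, 1998) or by a direct product inequality (Skorski, 2020a). The second bounds the exponential moment of each summand by the Kearns–Saul inequality. That inequality needs a proof of its own, for which see Berend and Kontorovich (2013) and Schlemm (2016).

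The second step is delicate because the first leaves no room. Take $k$ equally likely words, put $Q=(1-1/k)^m$, and let $X'$ be the independent sum. Then $X'=1$ with probability $Q^k$. For $\varepsilon=1-Q$ this gives the following.

$$\frac{S(X',\mu+\varepsilon)}{m\varepsilon^2}\le\frac{k\ln\frac{k}{k-1}}{(1-Q)^2} \tag{2}$$

With $m=k^2$ and $k\to\infty$ the right side tends to $1$. So the constant $1$ is optimal for the independent sum, and any estimate used to reach it must be asymptotically exact.

The true missing mass has more structure. When a word is absent, all $m$ draws fall on the other words. Keeping this information will let us get by with crude estimates.

## 4. A Proof by Induction

It suffices to bound $Z(X,\beta)$ for finite vocabularies. Indeed, merging all but finitely many words into one word of probability $\delta$ changes the missing mass of every sample by at most $\delta$. Both $\mu$ and $Z(X,\beta)$ are therefore recovered as $\delta\to0$. A one-word vocabulary has $X=0$ and satisfies all the bounds below.

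Suppose then that $2\le|V|<\infty$. Let $Y_w$ be the missing mass of $m$ draws from the vocabulary $V\setminus\{w\}$, in which $v$ has probability $P_v/(1-P_w)$.

**Lemma 2** *For every real $\beta$ and every word $w$ the following hold.*

$$\frac{d}{d\beta}Z(X,\beta)=\sum_wP_wQ_w\,e^{\beta P_w}\,Z\bigl(Y_w,(1-P_w)\beta\bigr) \tag{3}$$

$$(1-P_w)\,\mathrm E[Y_w]\;\le\;\mu-P_wQ_w\;\le\;\mu \tag{4}$$

**Proof** The derivative is $\mathrm E[Xe^{\beta X}]=\sum_wP_wQ_w\,\mathrm E[e^{\beta X}\mid X_w=1]$. Given $X_w=1$, the draws are independent draws from the smaller vocabulary, so $X$ is distributed as $P_w+(1-P_w)Y_w$. This gives (3). The left side of (4) equals $\sum_{v\ne w}P_v\bigl(1-\frac{P_v}{1-P_w}\bigr)^m$, which is at most $\sum_{v\ne w}P_vQ_v$. ■

We can now prove Theorem 16 of McAllester and Ortiz (2003).

**Theorem 3** *For every distribution and every $\varepsilon\ge0$ the missing mass satisfies the following.*

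$$S(X,\mathrm E[X]+\varepsilon)\ge m\varepsilon^2$$

**Proof** Let $G(\beta)=\exp(\beta\mu+\beta^2/(4m))$. By Lemma 1 it is enough to show that $Z(X,\beta)\le G(\beta)$ for all $\beta\ge0$. We use induction on $|V|$.

Fix $w$ and write $p=P_w$ and $q=Q_w$. The induction hypothesis for $Y_w$, together with (4), gives

$$e^{\beta p}Z\bigl(Y_w,(1-p)\beta\bigr)\le G(\beta)\,e^{A},\qquad A=\beta p-\frac{\beta^2p(2-p)}{4m}.$$

The quantity $A$ is at most $\beta p$. It is also at most $mp/(2-p)$, its maximum as a quadratic in $\beta$. By (1) we therefore have $A\le t\ln(1/q)$, where $t=\min(\beta/m,\,1/2)$. Convexity of $t\mapsto q^{1-t}$ on $[0,1/2]$ and the bound $\sqrt q-q\le1/4$ now give

$$qe^{A}\;\le\; q^{1-t}\;\le\; q+2t(\sqrt q-q)\;\le\; q+\frac{\beta}{2m}.$$

Substituting into (3) we obtain

$$\frac d{d\beta}Z(X,\beta)\;\le\; G(\beta)\sum_wP_w\Bigl(Q_w+\frac\beta{2m}\Bigr)\;=\;G(\beta)\Bigl(\mu+\frac{\beta}{2m}\Bigr)\;=\;G'(\beta).$$

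Since $Z(X,0)=G(0)=1$, integration completes the induction. ■

The factor $1-P_w$ in (3) is what replaces the Kearns–Saul inequality. It produces the negative term in $A$, which keeps $t$ at most $1/2$ however large $\beta$ is.

Formula (3) also gives the downward bound, Theorem 10 of McAllester and Ortiz (2003). Here we combine their estimate of $\sum_w P_w^2Q_w$ with the usual size-bias coupling for empty urns.

**Theorem 4** *For every distribution and every $\varepsilon\ge0$ the missing mass satisfies the following.*

$$S(X,\mathrm E[X]-\varepsilon)\ge \frac{em\varepsilon^2}2$$

**Proof** Replace each occurrence of $w$ in the sample by an independent draw from the smaller vocabulary. The result is a sample from that vocabulary, and any $v\ne w$ missing from it was already missing. Under this coupling $(1-P_w)Y_w\le X$. For $\beta\le0$ it follows that $Z(Y_w,(1-P_w)\beta)\ge Z(X,\beta)$, so (3) gives

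$$\frac d{d\beta}\ln Z(X,\beta)\;\ge\;\sum_wP_wQ_we^{\beta P_w}\;\ge\;\mu+\beta\sum_wP_w^2Q_w\;\ge\;\mu+\frac\beta{em}.$$

The last step uses $P_wQ_w\le P_we^{-mP_w}\le1/(em)$. Integrating over $[\beta,0]$ yields $\ln Z(X,\beta)\le\beta\mu+\beta^2/(2em)$, and Lemma 1 applies. ■

## 5. A Stronger Missing Mass Result

The proof of Theorem 3 discarded the term $-P_wQ_w$ in (4). Keeping it gives a better constant, by way of the following estimate.

**Lemma 5** *For $0<q<1$ and $u>0$ we have $e\,u\,(1-q-u)\ln(1/q)\le\ln(1+u/q)$.*

**Proof** Put $r=q+u$. We may assume $r<1$, since otherwise the left side is not positive. Put $s=u/r$ and $\Lambda=\ln(1+u/q)=\ln\frac1{1-s}$. By (1) we have $s\le(1-s/2)\Lambda$. We also have $\ln(1/q)=\Lambda+\ln(1/r)$ and $er\ln(1/r)\le1$. The left side is therefore at most

$$(1-r)(ers\Lambda+s)\;\le\;(1-r)\Bigl(ers+1-\frac s2\Bigr)\Lambda .$$

The coefficient of $\Lambda$ is affine in $s\in[0,1]$. At $s=0$ it is $1-r<1$. At $s=1$ it is $(1-r)(er+\frac12)\le(e+\frac12)^2/(4e)<1$. ■

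**Theorem 6** *For every distribution and every $\varepsilon\ge0$ the missing mass satisfies the following.*

$$S(X,\mathrm E[X]+\varepsilon)\ge \frac{em\varepsilon^2}2$$

**Proof** Repeat the induction of Theorem 3 with $G(\beta)=\exp(\beta\mu+\beta^2/(2em))$. For $\beta>0$ put $b=\beta/(em)$. The induction hypothesis and the first inequality in (4) give $e^{\beta p}Z(Y_w,(1-p)\beta)\le G(\beta)e^A$, where now

$$A=\beta p(1-q)-\frac{\beta^2p(2-p)}{2em}=m\int_{(1-p)b}^{b}e\,(1-q-u)\,du .$$

Lemma 5 bounds the integrand, and since $u\le b$ we get

$$A\le\frac{m\ln(1+b/q)}{\ln(1/q)}\int_{(1-p)b}^b\frac{du}u=\ln(1+b/q).$$

Thus $qe^A\le q+b$, and (3) gives $\frac d{d\beta}Z(X,\beta)\le G(\beta)(\mu+b)=G'(\beta)$. Integration completes the induction, and Lemma 1 applies. ■

Theorem 6 implies both upward bounds of McAllester and Ortiz (2003), namely $m\varepsilon^2$ and the bound $em\varepsilon^2/(2(1+e\varepsilon))$ of their Theorem 12. By (2), Theorem 6 is false for the independent sum.

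## 6. Histogram Rule Error

Consider $m$ independent pairs $\langle x,y\rangle$ from a fixed distribution, a fixed map $C$ sending each $x$ to one of $k$ clusters, and a loss $l(a,y)\in[0,1]$ for labels $a\in\{0,1\}$. The histogram rule $\hat h$ gives each cluster the label with the smaller total loss on the sample points in that cluster. Ties, including those in empty clusters, are settled by independent fair coins. Write $l(\hat h)$ for the expected loss of $\hat h$ on a fresh pair.

Theorem 17 of McAllester and Ortiz (2003) is the following statement with the smaller constants $1/7$ and $1/9$ in place of $e/8$ and $1/8$.

**Theorem 7** *For every $\varepsilon\ge0$ the following hold.*

$$S\bigl(l(\hat h),\mathrm E[l(\hat h)]-\varepsilon\bigr)\ge\frac{em\varepsilon^2}8,\qquad S\bigl(l(\hat h),\mathrm E[l(\hat h)]+\varepsilon\bigr)\ge\frac{m\varepsilon^2}8$$

We use their decomposition of the loss. Let $P_j$ be the probability of cluster $j$ and let $h^*(j)$ be an optimal label for it. Let $L_j\in[0,1]$ be the excess expected loss of the other label, conditioned on that cluster. Let $X_j$ be the indicator of $\hat h(j)\ne h^*(j)$. Then

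$$l(\hat h)=l(h^*)+W,\qquad W=\sum_jP_jL_jX_j .$$

Clusters with $P_jL_j=0$ are omitted from the sum.

The original proof derives negative association from the assertion that the chance of a wrong label decreases with the number of points in the cluster. For general losses this assertion can fail. Suppose the excess loss of the wrong label on one point is $1$ with probability $1/4$ and $-1/4$ otherwise. The wrong label is then chosen with probability $1/2$ from no points and $3/4$ from one point.

We use instead a product inequality that needs no monotonicity. It is an analogue for independent draws of an inequality of Carlen et al. (2006) for random permutations (see also Barthe et al., 2011). Define the *view* of cluster $j$ to be the sample sequence with every pair outside cluster $j$ replaced by a blank.

**Lemma 8** *If each $f_j$ is a bounded positive function of the view of cluster $j$, then $\mathrm E\bigl[\prod_jf_j\bigr]\le\prod_j\mathrm E[f_j^2]^{1/2}$.*

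**Proof** First let $m=1$, and scale each $f_j$ to equal $1$ on a blank. At most one factor of $f=\prod_jf_j$ then differs from $1$. Put $a_j=\mathrm E[(f_j^2-1)_+]$ and $b_j=\mathrm E[(1-f_j^2)_+]$, so that $\sum_jb_j\le1$. We have

$$\begin{aligned}
\prod_j\mathrm E[f_j^2]&=\prod_j(1+a_j-b_j)\;\ge\;\prod_j(1+a_j)(1-b_j)\\
&\ge\Bigl(1+\sum_ja_j\Bigr)\Bigl(1-\sum_jb_j\Bigr)\\
&=\mathrm E[\max(f,1)^2]\;\mathrm E[\min(f,1)^2]\;\ge\;\mathrm E[f]^2,
\end{aligned}$$

where the last step is the Cauchy–Schwarz inequality.

For $m>1$, fix the first $m-1$ draws and apply this case to the last draw. This replaces each $f_j$ by its root mean square over the last draw, which is a function of the view of cluster $j$ on the first $m-1$ draws. Induction on $m$ finishes the proof. ■

**Lemma 9** *For each cluster, $P(X_j=1)\le e^{-mP_jL_j^2/2}$.*

**Proof** For one pair let $D=l(1-h^*(j),y)-l(h^*(j),y)$ if $C(x)=j$, and let $D=0$ otherwise. If $X_j=1$, the $m$ sample values of $D$ have sum at most $0$. As in Hoeffding (1963), convexity gives $e^{-tD}\le\cosh t-D\sinh t$, because $|D|\le1$. For $t\ge0$ we obtain

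$$P(X_j=1)\le\mathrm E[e^{-tD}]^m\le\bigl(1-P_j+P_j(\cosh t-L_j\sinh t)\bigr)^m .$$

The infimum of $\cosh t-L_j\sinh t$ over $t\ge0$ is $(1-L_j^2)^{1/2}\le1-L_j^2/2$. So the probability is at most $(1-P_jL_j^2/2)^m\le e^{-mP_jL_j^2/2}$. ■

A crude substitute for the Kearns–Saul inequality is now enough.

**Lemma 10** *Let $B$ be Bernoulli with mean $Q\le e^{-a}$, where $a>0$. Then $\ln Z(B,s)\le Qs+\kappa s^2/(2a)$, with $\kappa=1$ for $s\ge0$ and $\kappa=1/e$ for $s<0$.*

**Proof** The derivative of $\ln Z(B,s)$ is $g(s)=Qe^s/(1-Q+Qe^s)$. For $s\ge a$ we have $g(s)\le1\le Q+s/a$. For $0\le s\le a$, convexity gives $g(s)\le Qe^s\le Q+(s/a)Qe^a\le Q+s/a$. For $s\le0$ we have $g(s)\ge Qe^s\ge Q+Qs\ge Q+s/(ea)$. Integrating between $0$ and $s$ gives the claim. ■

**Proof of Theorem 7** Let $f_j$ be the average of $e^{\beta P_jL_jX_j}$ over the coin of cluster $j$. Then $Z(W,\beta)=\mathrm E[\prod_jf_j]$, and Jensen's inequality gives $\mathrm E[f_j^2]\le Z(X_j,2\beta P_jL_j)$. Apply Lemma 8, and then Lemmas 9 and 10 with $a=mP_jL_j^2/2$.

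$$\ln Z(W,\beta)\;\le\;\frac12\sum_j\ln Z(X_j,2\beta P_jL_j)\;\le\;\beta\,\mathrm E[W]+\frac{2\kappa\beta^2}m\sum_jP_j$$

Since $\sum_jP_j\le1$, Lemma 1 applies with $c=m/(8\kappa)$. ■

## 7. Conclusions and Future Work

Both missing mass inequalities of McAllester and Ortiz follow from one identity, obtained by conditioning on the absence of a word. Beyond that identity, the upward bound needs only the maximum of a quadratic, the series for the logarithm, and convexity of the exponential.

We do not claim that the constant $e/2$ in Theorem 6 is optimal. Inequality (4) ignores the fact that deleting one word makes each of the others strictly less likely to be missed. Quantifying this gain within the induction may lead to a better constant.
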